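# One Policy is Not Enough for Games: A Shared Exploration Policy Turns Linear Speedup into Square-Root Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cisneros-Velarde, Lyu, Koyejo and Kolar showed that parallel agents sharing one policy obtain an almost-linear speedup in reward-free reinforcement learning (RL). They asked whether diverse policies can ever provably do better. We show that they can in two-player zero-sum linear Markov games (MGs) of dimension $d$ and horizon $H$. Suppose that in each of $K$ rounds, all $P$ agents share one pair of independently randomized policies. Then accuracy $\epsilon$ requires $KP=\Omega\big((1+dH/K)\,d^2H^3/\epsilon^2\big)$, whereas diverse policies avoid the factor $1+dH/K$. A matching algorithm shows that the dependence on $d$, $K$ and $\epsilon$ is tight in the leading term. Markov policies can be more expensive still: with logarithmic horizon and few rounds, they need nearly $d^4/\epsilon^2$ trajectories, against $d^2/\epsilon^2$ for diverse policies.

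## 1 Introduction

In parallel RL, $P$ agents each collect one trajectory per round, and a server updates their policies between rounds. The simplest design sends the same policy to every agent. Cisneros-Velarde et al. (2023) analyzed this design for linear Markov decision processes (MDPs) and zero-sum linear MGs. In both models, their reward-free algorithms have suboptimality

$$\tilde{\mathcal O}\Big(\sqrt{d^3H^6/(KP)}+d^2H^3/K\Big).$$

The second term, their *overhead*, does not decrease with $P$. Their shared policy is deterministic, and deterministic policies need $\Omega(dH)$ rounds (Huang et al., 2022). The natural remedy is to randomize the shared policy. In an MDP this loses nothing in principle, because one randomized Markov policy reproduces the occupancy measure of any collection of policies.

This leads to our question: *can a randomized shared policy also replace diversity in a Markov game?*

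The answer is no. A policy in an MG is a pair, one for each player. Assigning different pairs to different agents correlates the two players, and independent randomization cannot imitate this cheaply. As a result, once $P$ exceeds about $dH^2/\epsilon^2$, our lower bound on the number of rounds falls like $P^{-1/2}$ instead of $P^{-1}$.

Section 2 describes the setting. Section 3 explains the obstruction in a one-step game. Section 4 states and discusses the results, and the appendices contain the proofs.

**Contributions.**

- We prove that sharing one policy pair multiplies the sample complexity lower bound by $1+dH/K$. The policies may be randomized, history-dependent and chosen adaptively (Theorem 4.1). For MGs, this answers the question of Cisneros-Velarde et al. on whether coordinated exploration can provably outperform a single policy.
- We construct games in which a shared *Markov* pair pays a further polynomial factor in $d$. This separation holds even when only one hidden reward has to be solved (Theorem 4.2).
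- We match Theorem 4.1 in the leading term, up to a factor $H$ and logarithms. For short horizons, Markov pairs match it up to $d^{o(1)}$ (Theorem 4.3).

### 1.1 Related Works

**Reward-free RL.** For linear MDPs, Wagenmaker et al. (2022) showed that the optimal dependence on the dimension is $d^2$. Hu et al. (2023) gave the bounds $\Omega(d^2H^3/\epsilon^2)$ and $\tilde{\mathcal O}(d^2H^4/\epsilon^2)$. We borrow the nearly uniform hard distributions of Jin et al. (2020a) and the waiting state of Domingues et al. (2021); see Ridel and Cohen (2026) for the tight tabular bound. Rewards that make a chosen joint action decisive for the equilibrium appear in Zhang et al. (2020) and Liu et al. (2021).

**Deployment-efficient RL.** Mixtures of policies explore linear MDPs in $H$ rounds (Qiao and Wang, 2023; Zhang et al., 2025) and tabular MGs in $\mathcal O(H)$ rounds (Qiao and Wang, 2024). The known round lower bounds for randomized policies are $\tilde\Omega(H)$ (Huang et al., 2022; Qiao and Wang, 2024; Barnea et al., 2026). They apply equally to diverse policies, so they give no separation. De Paola et al. (2025) study the benefit of diversity for a state-entropy objective.

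**Team games.** Matching games are the standard example of what a team loses without correlation (Basilico et al., 2017; Celli and Gatti, 2018). Our warm-up is that example. Our contribution is to determine its cost for adaptive parallel learning, and to show that Markov policies pay more.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $\|v\|_A=\sqrt{v^\top Av}$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. The notation $\tilde{\mathcal O}$ hides logarithms of all problem parameters.

## 2 Preliminaries

**Linear MGs.** A game has finite state and action sets $\mathcal S,\mathcal A,\mathcal B$, a horizon $H\ge2$ and an initial state $s_0$. We write $z=(x,a,b)$ and $Z=|\mathcal S||\mathcal A||\mathcal B|$. There is a known feature map $\phi(z)\in\mathbb R^d$, with $d\geq 2$ and $\|\phi(z)\|\le1$, such that $\mathcal P_h(x'\mid z)=\langle\phi(z),\mu_h(x')\rangle$. The unknown measures satisfy

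$$\Big\|\sum_xf(x)\mu_h(x)\Big\|\le\sqrt d\qquad\text{whenever }\|f\|_\infty\le1.\tag{2.1}$$

This normalization includes tabular games. Cisneros-Velarde et al. state the stronger condition $\sum_x\|\mu_h(x)\|\le\sqrt d$, but their upper bounds use it only through (2.1); see also Remark B.1.

A *reward* has the form $r_h(z)=\langle\phi(z),\theta_h\rangle\in[0,1]$ with $\|\theta_h\|\le\sqrt d$. Player 1 maximizes the total reward and Player 2 minimizes it.

**Policy Pairs.** In an *independent pair*, each player's action distribution may depend on all earlier states and joint actions of the current trajectory. Given this history, the two actions are drawn independently. In a *Markov pair*, the distributions depend only on the step and the current state. Markov pairs are the policies of Cisneros-Velarde et al., and include the greedy pairs used by their algorithm.

**Parallel Exploration.** In each of $K$ rounds, the server assigns a pair to each of $P$ agents, using all earlier data and its own randomness. The agents then generate independent trajectories and observe no rewards. The algorithm *uses $M$ pairs* if at most $M$ distinct pairs are assigned in each round. It is *diverse* if $M$ is unrestricted.

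**Performance Metric.** After exploration, a planner receives a reward $r$ and returns a pair $(\pi,\nu)$. Its suboptimality is

$$\mathrm{SubOpt}(\pi,\nu;r)=\max_{\pi'}V_1^{\pi',\nu}(s_0;r)-\min_{\nu'}V_1^{\pi,\nu'}(s_0;r).$$

An algorithm is *$\epsilon$-correct* if, in every linear MG, with probability at least $0.9$ the suboptimality is at most $\epsilon$ for all rewards. This is the usual reward-free requirement. It is *weakly $\epsilon$-correct* if the guarantee holds for each single reward, fixed in advance but hidden during exploration.

## 3 Warm Up: A Matching Game

Let both players choose from $[m]$, and suppose that we need $n$ samples of every diagonal cell $(i,i)$. Diverse agents need $nm$ trajectories in total.

A shared pair of distributions $(x,y)$ plays $(i,i)$ with probability $q(i)=x_iy_i$. By Cauchy–Schwarz,

$$\sum_i\sqrt{q(i)}\le1.\tag{3.1}$$

Fix one such pair for each round. The square root is subadditive, so the expected counts $n_i$ satisfy $\sum_i\sqrt{n_i}\le K\sqrt P$. Obtaining $n_i\ge n$ for all $i$ therefore requires

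$$KP\ge nm\cdot\frac mK .$$

The proof of Theorem 4.1 places $m\approx dH$ such cells in a linear MG. Each hides a distribution that takes $n\approx dH^2/\epsilon^2$ samples to learn, and each is decisive for some reward.

## 4 The Cost of a Shared Policy in Reward-Free Exploration

### 4.1 Independent Pairs

**Theorem 4.1 (Lower bound for independent pairs).** *Let $d\ge507$, $H\ge4$ and $\epsilon\le1/20$. Every $\epsilon$-correct algorithm that uses $M$ independent pairs satisfies*

$$KP\ \ge\ c\,\frac{d^2H^3}{\epsilon^2}\Big(1+\frac{dH}{KM}\Big).$$

**Square-Root Speedup.** For $M=1$, the theorem gives

$$K\ \ge\ c\Bigg(\underbrace{\frac{d^2H^3}{\epsilon^2P}}_{\text{Linear speedup}}+\underbrace{\sqrt{\frac{d^3H^4}{\epsilon^2P}}}_{\text{Square-root speedup}}\Bigg).$$

The second term dominates when $P\ge dH^2/\epsilon^2$. Within the bound, removing this penalty takes $M=\Omega(dH/K)$ distinct pairs per round.

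**Comparison to Cisneros-Velarde et al. (2023).** Their near-optimality claim assumes $P=\mathcal O(K)$. In that regime, correctness already forces $K=\Omega(dH)$, so our extra factor is constant. Theorem 4.1 shows that, for games, single-policy optimality cannot be extended to $K\ll dH$ by any bonus, planner or independent randomization.

### 4.2 Markov Pairs

**Theorem 4.2 (Lower bound for Markov pairs).** *Fix $\kappa\in(0,1/2)$ and $\gamma\in(0,1)$. There are constants $C,d_0$, depending only on $\kappa$ and $\gamma$, with the following property. Let $d\ge d_0$, $H\ge C\log d$, $K\le d^\kappa$ and $\epsilon\le d^{-\gamma}$. Every $\epsilon$-correct algorithm that uses one Markov pair satisfies*

$$KP\ \ge\ \frac{d^2H^2}{\epsilon^2}\cdot\frac dK\cdot d^{\,(1-\sqrt{2\kappa})^2-\gamma}.$$

*Every weakly $\epsilon$-correct algorithm that uses one Markov pair satisfies the same bound divided by $d$.*

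**Why Memory Matters.** The hard game is a tree with slow edges. To move to a child, both players must name it, and each attempt succeeds with probability $1/N$. Players with memory can agree once and then repeat their choice. Markov players must agree again at every attempt, which costs an extra factor $N$ on rarely chosen children.

For small $\kappa$ and $\gamma$, the exponent of $d$ approaches $4$. For a single hidden reward it approaches $3$.

### 4.3 A Matching Upper Bound

For an integer $g\ge1$, define the price of covering $g$ deterministic pairs in one round by

$$\psi(g)=\begin{cases}1&\text{for diverse exploration},\\ g&\text{for one independent pair},\\ g\,\big(C\log(2g|\mathcal S|H)\big)^{4H}&\text{for one Markov pair}.\end{cases}$$

**Theorem 4.3 (Upper bounds).** *Let $K\ge2H$, $\iota=\log(dHZKP)$ and $g=\lceil2dH\iota/\lfloor K/2\rfloor\rceil$. In each of the three models, there is an algorithm such that, with probability at least $0.9$, for all rewards $r$,*

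$$\mathrm{SubOpt}(\pi,\nu;r)\le C\sqrt{\frac{\psi(g)\,d^2H^4\iota^2}{KP}}+C\,\frac{\psi(Z)\,Z^3H^6\iota}{KP}.$$

**Tightness.** The second term is of lower order in $P$, and we have not optimized it. Our hard games have $Z\le\mathrm{poly}(d)$. For such games and sufficiently small $\epsilon=1/\mathrm{poly}(d,H)$, the theorems give the following bounds on $\epsilon^2KP$, up to logarithms.

| Exploration | Lower bound | Upper bound |
|---|---|---|
| Diverse | $d^2H^3$ | $d^2H^4$ |
| One independent pair | $d^2H^3(1+dH/K)$ | $d^2H^4(1+dH/K)$ |
| One Markov pair, $H=o(\log d/\log\log d)$ | $d^2(1+d/K)$ | $d^{2+o(1)}(1+d/K)$ |
| One Markov pair, $H=\lceil C\log d\rceil$, $K=\lfloor d^\kappa\rfloor$, $\kappa<\frac12$ | $d^{2+(\sqrt2-\sqrt\kappa)^2-\gamma}$ | not matched here |

With the parameters of the last row, the exponent of $d$ is $2$ for diverse exploration and $3-\kappa$ for one independent pair. For small $\gamma$ it is strictly larger for one Markov pair. The three models are therefore polynomially separated.

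**Comparison to Huang et al. (2022).** Their $dH$ threshold concerns deterministic policies and disappears when mixtures are allowed. In games, the same threshold governs every independently randomized pair. Below it, learning remains possible, but at a higher sample cost.

**Comparison to Qiao and Wang (2024).** Their $\mathcal O(H)$-round algorithm deploys mixtures of pairs, so the two players share a random index. This is diverse exploration in our terminology. Our lower bounds do not apply to correlated play; they show that some such correlation is necessary in linear MGs.

## 5 Conclusion

In zero-sum linear MGs, one shared pair matches diverse exploration only when the number of rounds is about $d$ or more, ignoring factors of $H$ and logarithms. With fewer rounds, additional agents give a square-root speedup, and Markov pairs can do worse.

We have not closed the factor $H$ between our bounds. We also do not know whether the exponent in Theorem 4.2 is exact. In particular, is $d^4$ the worst possible dependence for one Markov pair when the horizon and the number of rounds are $d^{o(1)}$ and $K\ge 2H$?

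## A Useful Technical Results

Both lower bounds use the following template. Let $H'=\lfloor H/2\rfloor$ and $T=H-H'$.

**Definition A.1 (Router).** An *$(m,D,p)$-router* is a family of games with common states, actions and features. It is indexed by $\alpha\in(0,1]$ and $\sigma_1,\dots,\sigma_m\in\{\pm1\}^D$, and has four properties.

1. Each $\phi(z)$ is a probability vector. Each coordinate of $\mu_h$ is a probability distribution, or zero if no feature uses it. There is an absorbing sink, and there are $2D$ absorbing *outcome states* $(j,\pm)$, $j\in[D]$. Each of these states has its own basis vector as feature, whatever the actions.
2. At $s_0$ there are three kinds of joint action, each with its own basis vector: *enter* ($a=b=0$), *quit* ($a\ne0$) and *refuse* ($a=0$, $b\ne0$). The last two lead to the sink.
3. There are $m$ *probes*, each consisting of a step in $\{2,\dots,H'\}$ and a basis vector. Playing the feature of probe $i$ at its step leads to $(j,\pm)$ with probability $(1\pm\alpha\sigma_{ij})/(2D)$. No other transition depends on $(\alpha,\sigma)$, and outcome states are entered only through probes.
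4. For each $i$ there are a deterministic Markov pair and vectors $\theta_2,\dots,\theta_{H'}\in[-\frac12,\frac12]^d$ as follows. The pair enters, uses probe $i$ with probability $p$, uses no other probe, and always has $\langle\phi,\theta_h\rangle=0$. At any state it reaches after step 1, a unilateral deviation either leaves the feature unchanged or leads to the sink. In the latter case, $\langle\phi,\theta_h\rangle$ is $-\frac12$ if Player 1 deviated and $+\frac12$ if Player 2 did.

Property 1 implies $\|\phi\|\le1$ and (2.1). For a given pair, let $q(i)$ be the probability of using probe $i$. It does not depend on $(\alpha,\sigma)$.

**Lemma A.2 (From routers to lower bounds).** *Consider an $(m,D,p)$-router and let $\epsilon\le p/20$. Suppose that an algorithm is $\epsilon$-correct and $D\ge100$, or that it is weakly $\epsilon$-correct and $D=1$. Then*

$$KP\ge c\,m\,\frac{Dp^2H^2}{\epsilon^2}.$$

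*Suppose also that it uses $M$ pairs, and that each admissible pair has an exceptional set $E\subseteq[m]$ with $|E|\le m/(4KM)$ and $\sum_{i\notin E}\sqrt{q(i)}\le\Gamma$. Then*

$$K^2MP\ge c\,\frac{m^2}{\Gamma^2}\cdot\frac{Dp^2H^2}{\epsilon^2}.$$

*Proof.* Set $\alpha=20\epsilon/(pT)\le1$ and $n=D/(100\alpha^2)$. Draw the vectors $\sigma_i$ independently and uniformly.

*Step 1: the planner reveals $\sigma_i$.* Fix $i\in[m]$ and $f\in\{\pm1\}^D$, and define a signed reward as follows.

- At step 1, entering pays $0$, quitting pays $7.5\epsilon$ and refusing pays $\frac12$.
- At steps $2,\dots,H'$, use the vectors from property 4.
- At each of the last $T$ steps, $(j,\pm)$ pays $\pm f_j/2$ and every other state pays $0$.

Adding $\frac12$ to all coordinates of each $\theta_h$ makes this an admissible reward. Since features are probability vectors, suboptimality is unchanged, so we work with the signed version.

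Using probe $i$ has value $\alpha T\langle\sigma_i,f\rangle/(2D)$, whose absolute value is at most $10\epsilon/p\le\frac12$. The pair from property 4 therefore has value in $[-\frac12,\frac12]$ at every non-outcome state it reaches after step 1. No unilateral deviation there is profitable. By backward induction, the subgame after entering has value

$$U=10\epsilon\,\langle\sigma_i,f\rangle/D,$$

and the whole game has value $\max\{U,7.5\epsilon\}$.

Suppose the planner's output has suboptimality at most $\epsilon$. Let $y$ be the probability that Player 1 plays $0$ at step 1. Then

$$yU+(1-y)\,7.5\epsilon\ge\max\{U,7.5\epsilon\}-\epsilon .$$

Hence $f=\sigma_i$ implies $y>\frac12$, and $y>\frac12$ implies $\langle\sigma_i,f\rangle>D/2$.

In the $\epsilon$-correct case, let $\hat\sigma_i$ be any $f$ with $y>\frac12$, or arbitrary if there is none. In the weak case, query only $f=1$, and set $\hat\sigma_i=1$ if $y>\frac12$ and $\hat\sigma_i=-1$ otherwise. In both cases, the event $G_i=\{\langle\sigma_i,\hat\sigma_i\rangle>D/2\}$ has probability at least $0.9$.

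*Step 2: each probe needs many samples.* Let $N_i$ be the total number of uses of probe $i$. Generate the outcomes of each probe in advance as an i.i.d. list. Let $Y_i$ consist of the first $\lfloor n\rfloor$ entries of list $i$, all other lists, and all remaining randomness.

The event $\{N_i\le n\}$ is determined by $Y_i$, and on this event so is $\hat\sigma_i$. Thus $F_i=G_i\cap\{N_i\le n\}$ is an event about $(\sigma_i,Y_i)$. Each entry of list $i$ has KL divergence at most $\alpha^2$ from the uniform distribution. The mutual information therefore satisfies

$$I(\sigma_i;Y_i)\le n\alpha^2=D/100.$$

Under the product of the marginals, $F_i$ has probability at most $e^{-D/8}$ by Hoeffding's inequality, and at most $\frac12$ if $D=1$. For $D\ge100$, Fano's inequality gives

$$\Pr(F_i)\le\frac{D/100+\log2}{D/8}<0.14.$$

For $D=1$, Pinsker's inequality gives $\Pr(F_i)\le\frac12+\sqrt{1/200}<0.58$. In both cases,

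$$\Pr(N_i>n)\ge0.3\qquad\text{for every }i.\tag{A.1}$$

Since $\sum_iN_i\le KP$, we get $KP\ge0.3\,mn$. This is the first claim.

*Step 3: counting square roots.* In each round, group the agents by their assigned pair. Let $N_i'$ count the uses of probe $i$ by groups whose exceptional set does not contain $i$. The union of all exceptional sets has size at most $m/4$, so

$$\#\{i:N_i>n\}\le\frac m4+\frac1{\sqrt n}\sum_i\sqrt{N_i'}.$$

Condition on the past and on the current assignment. By Jensen's inequality, the square root of the number of uses of probe $i$ by a group of size $P'$ has mean at most $\sqrt{P'q(i)}$. The values $\sqrt{P'}$ in one round sum to at most $\sqrt{MP}$. Subadditivity of the square root now gives

$$\mathbb E\sum_i\sqrt{N_i'}\le K\Gamma\sqrt{MP}.$$

Together with (A.1), this yields $K\Gamma\sqrt{MP/n}\ge m/20$, which is the second claim. ∎

The remaining results are used for the upper bound. If $X$ is a sum of independent $[0,1]$-valued variables, the bounds $\mathbb Ee^{X}\le e^{(e-1)\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-(1-1/e)\mathbb EX}$ give

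$$\Pr(X>2\mathbb EX+t)\le e^{-t},\qquad\Pr(X<\tfrac12\mathbb EX-t)\le e^{-t}.\tag{A.2}$$

The random weights in the next proof are those of priority sampling (Duffield et al., 2007).

**Lemma A.3 (Weights that make sums comparable to maxima).** *Given $v$ vectors in $\mathbb R_{\ge0}^g$, there is $w\in[1,g]^g$ such that each given vector $a$ satisfies $\sum_iw_ia_i\le\zeta\max_iw_ia_i$, where $\zeta=C\log^2(2gv)$.*

*Proof.* Let $w_i=\min\{g,1/U_i\}$ for independent uniform variables $U_i\in(0,1)$. Then $\mathbb Ew_i=1+\log g$. Fix a nonzero $a$, scaled so that $\sum_ia_i=1$. Put $X=\max_iw_ia_i\le g$. For $t\ge1$, let $u_0=1/(2t)$.

The indices with $a_i\ge u_0/g$ carry mass at least $\frac12$. For each of them, $\Pr(w_ia_i\ge u_0)=\min\{1,a_i/u_0\}$. Hence $\Pr(X<u_0)\le e^{-t}$.

For each $u\in\{u_0,2u_0,4u_0,\dots\}$ with $u\le2g$, inequality (A.2) shows that

$$\sum_i\min\{w_ia_i,u\}\le2(1+\log g)+tu$$

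except with probability $e^{-t}$. If none of these events fails, choose such a $u$ in $[X,2X]$. Since $1\le 2tX$, we obtain $\sum_iw_ia_i\le(4t(1+\log g)+2t)X$.

The total failure probability over all vectors is at most $v(2+\log_2(4gt))e^{-t}$. This is less than $1$ for $t=C\log(2gv)$. ∎

**Lemma A.4 (Merging deterministic pairs).** *Let $\hat{\mathcal P}$ be a known substochastic kernel, and write $\hat\rho$ for occupancy measures under it. Let $\pi^1,\dots,\pi^g$ be deterministic Markov pairs. In each of the three models, one round can generate i.i.d. trajectories from a policy $\bar\pi$ such that*

$$\hat\rho_h^{\bar\pi}(z)\ge\frac1{g\,\psi(g)}\sum_{i=1}^g\hat\rho_h^{\pi^i}(z)\qquad\text{for all }h,z.$$

*Proof.* *Diverse exploration.* Assign each agent an independent uniform index.

*One independent pair.* We adapt the construction of behavior strategies by Kuhn (1953). Let $I_h$ be the set of indices consistent with all joint actions before step $h$. Each player independently draws an index uniformly from $I_h$ and plays its own action in that pair. If $I_h$ is empty, play is arbitrary.

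Consider a history through step $h$ with $I_{h+1}\ne\emptyset$. The product of its action probabilities is at least

$$\prod_{t\le h}\Big(\frac{|I_{t+1}|}{|I_t|}\Big)^2=\frac{|I_{h+1}|^2}{g^2}\ge\frac{|I_{h+1}|}{g^2}.$$

Multiply by the transition probabilities and sum over histories ending in $z$.

*One Markov pair.* Apply Lemma A.3 to the $|\mathcal S|H$ vectors $a_i(h,x)=\sqrt{\hat\rho_h^{\pi^i}(x)}$. At $(h,x)$, each player independently draws index $i$ with probability proportional to $w_ia_i(h,x)$ and plays its action in $\pi^i$. Play is arbitrary if the vector is zero.

Let $c_h=g^{-2}\zeta^{-2(h-1)}$. We show by induction that

$$\hat\rho_h^{\bar\pi}(x)\ge c_h\max_iw_i^2\hat\rho_h^{\pi^i}(x).$$

This holds at $h=1$ because $w_i\le g$. If it holds at $h$, the probability of being at $x$ with both players drawing $i$ is at least

$$c_h\max_j(w_ja_j)^2\Big(\frac{w_ia_i}{\sum_jw_ja_j}\Big)^2\ge c_{h+1}w_i^2\hat\rho_h^{\pi^i}(x).\tag{A.3}$$

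Applying $\hat{\mathcal P}_h$ to (A.3) for each fixed $i$ proves the claim at $h+1$. Summing (A.3) over the indices that prescribe a given joint action, and using $w_i\ge1$, proves the lemma with price $g\zeta^{2H}$. ∎

## B Proof of Theorem 4.1

**The game.** Let $D=\lfloor(d-7)/5\rfloor\ge100$, and let both action sets be $\{0,\dots,D\}$. Entering leads to a waiting state $x_*$. Its features are

$$\phi(x_*,j,j)=e_j,\qquad\phi(x_*,a,b)=\tfrac12(e'_a+e''_b)\quad(a\ne b),$$

where the $e_j,e'_j,e''_j$ are distinct basis vectors. Together with $s_0$, the sink and the outcome states, this uses $5D+7\le d$ coordinates.

At steps $h=2,\dots,H'$, the transitions are as follows.

- The feature $e_0$ stays at $x_*$, except at step $H'$, where it leads to the sink.
- For $j\in[D]$, the pair $(h,e_j)$ is a probe.
- All coordinates $e'_a$ and $e''_b$ lead to the sink.

Unspecified transitions also lead to the sink. There are $m=(H'-1)D\ge cdH$ probes.

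To check property 4 for probe $(h_*,e_j)$, let both players choose $j_h=0$ before step $h_*$ and $j_{h_*}=j$. For $2\le h\le h_*$, define $\theta_h$ as follows.

- On $e'_a$, it is $+\frac12$ if $a=j_h$ and $-\frac12$ otherwise.
- On $e''_b$, it is $-\frac12$ if $b=j_h$ and $+\frac12$ otherwise.

All other entries are zero. A deviation by Player 1 then pays $-\frac12$, and a deviation by Player 2 pays $+\frac12$. So the family is an $(m,D,1)$-router.

**Coverage.** Fix an independent pair, and let $\lambda_h$ be its probability of being at $x_*$ at step $h$. Only one history leads there, namely the one in which every joint action is $(0,0)$. Conditional on being at $x_*$, the two actions are therefore independent. By (3.1),

$$\sqrt{\lambda_{h+1}}+\sum_{j=1}^D\sqrt{q(h,e_j)}\le\sqrt{\lambda_h}.$$

Summing over $h$ gives $\sum_i\sqrt{q(i)}\le1$. Lemma A.2 with $E=\emptyset$ and $\Gamma=1$ yields

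$$KP\ge c\,d^2H^3/\epsilon^2\qquad\text{and}\qquad K^2MP\ge c\,d^3H^4/\epsilon^2.$$

Together these prove the theorem. ∎

**Remark B.1.** The separation in $d$ also holds under the stronger normalization $\sum_x\|\mu_h(x)\|\le\sqrt d$. For $d\ge2500$, take $D=\lfloor d/25\rfloor$, and let each outcome state pay its reward once and then move to the sink. Then

$$\sum_x\|\mu_h(x)\|\le2\sqrt D+\sqrt{5D+7}+1\le\sqrt d.$$

The same proof with $T=1$ gives Theorem 4.1 with $H$ in place of $H^3$. We claim Theorem 4.2 only under (2.1).

## C Proof of Theorem 4.2

**Parameters.** Let $\xi=\sqrt{2\kappa}\in(0,1)$. Choose an integer $L\ge7$ with $L^{\gamma/2}\ge36\cdot64^{1/\xi}$, and set

$$N=\lceil L^{1-\xi}\rceil,\qquad J=\Big\lfloor\log_L\frac d{3L}\Big\rfloor,\qquad m=L^J.$$

Then $d/(3L^2)\le m\le d/(3L)$. Take $D=m$ in the $\epsilon$-correct case and $D=1$ in the weak case. Choose $C$ so that $H\ge C\log d$ implies $JN+2\le H'$.

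**The game.** Both players have actions $\{0,\dots,L-1\}$. Entering leads to the root of a complete $L$-ary tree of depth $J$. Divide steps $2,\dots,JN+1$ into $J$ blocks of length $N$. During block $l$, a node of depth $l-1$ behaves as follows.

- If the two actions differ, the state moves to the sink.
- If both actions are $j$, it moves to child $j$ with probability $1/N$. Otherwise it stays, or moves to the sink if the block has ended.

A child waits, regardless of the actions, until the block ends. At step $JN+2$, each leaf is a probe. Unspecified transitions lead to the sink.

Give each internal node one basis vector per joint action, and each leaf a single basis vector. The number of coordinates is at most $2Lm+3m+4\le3Lm\le d$.

For property 4, both players repeatedly name the next child on the path to the chosen leaf. During a node's block, unilateral deviations there receive the required rewards $\pm\frac12$. The leaf is reached with probability

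$$p=\big(1-(1-1/N)^N\big)^J\ge2^{-J}.$$

So the family is an $(m,D,p)$-router.

**Lemma C.1 (One node).** *Fix a Markov pair and an internal node $v$. Let $q_v(j)$ be the probability of reaching child $j$, starting from $v$ at the beginning of its block. Then $q_v=q_v^0+q_v^1$ for nonnegative vectors such that $q_v^0$ has at most $N$ nonzero entries and*

$$\sum_j\sqrt{q_v^0(j)}\le\sqrt N,\qquad\sum_j\sqrt{q_v^1(j)}\le\frac2{\sqrt N}.$$

*Proof.* At step $t$ of the block, let $\lambda_t$ be the probability of still being at $v$. Let $y_{tj}^2$, with $y_{tj}\ge0$, be the probability that both players choose $j$ there. By (3.1), $\sum_jy_{tj}\le1$. With $c_t=\sum_jy_{tj}^2$, we have

$$\lambda_1=1,\qquad\lambda_{t+1}\le c_t\lambda_t,\qquad q_v(j)=\frac1N\sum_{t=1}^N\lambda_ty_{tj}^2.$$

Choose $j_t$ maximizing $y_{tj}$. Let $q_v^0$ collect the terms with $j=j_t$, and let $q_v^1$ collect the rest. Then $q_v^0$ has at most $N$ nonzero entries and total mass at most $1$. This gives the first inequality.

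Since $c_t\le y_{tj_t}$, we have

$$\sum_{j\ne j_t}y_{tj}\le1-y_{tj_t}\le1-c_t\le2(1-\sqrt{c_t}).$$

Therefore

$$\sum_j\sqrt{q_v^1(j)}\le\frac2{\sqrt N}\sum_t\sqrt{\lambda_t}\,(1-\sqrt{c_t})\le\frac2{\sqrt N}\sum_t\big(\sqrt{\lambda_t}-\sqrt{\lambda_{t+1}}\big)\le\frac2{\sqrt N}.\qquad∎$$

**Coverage of the tree.** Because the pair is Markov, the probability of reaching a leaf is at most the product of the values $q_v(j)$ along its path. Expanding each factor by Lemma C.1 gives

$$q(i)\le\sum_{\omega\in\{0,1\}^J}q^\omega(i),$$

where $q^\omega$ uses the component $q_v^{\omega_l}$ at level $l$. Suppose that $\omega$ has $u$ zeros. Applying the lemma level by level gives

$$|\operatorname{supp}q^\omega|\le N^uL^{J-u}\le2^JL^{-\xi u}m,\qquad\sum_i\sqrt{q^\omega(i)}\le2^{J-u}N^{u-J/2}.$$

Set $u_*=J(\kappa+\log_L8)/\xi$. Let $E$ be the union of the supports of the patterns with $u\ge u_*$. Then

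$$|E|\le4^JL^{-\xi u_*}m=2^{-J}m^{1-\kappa}.$$

Since $K\le d^\kappa\le2Lm^\kappa$, we have $|E|\le m/(4K)$ for large $d$.

Outside $E$, only patterns with $u<u_*$ contribute. As $\sum_\omega2^{J-u}=3^J$,

$$\sum_{i\notin E}\sqrt{q(i)}\le\Gamma:=3^JN^{u_*-J/2}.$$

Using $2\kappa/\xi=\xi$ and $L^{1-\xi}\le N\le L$, we obtain

$$\Gamma^2=9^JN^{-(1-\xi)J}N^{2J\log_L8/\xi}\le\big(9\cdot64^{1/\xi}\big)^Jm^{-(1-\xi)^2}.$$

By the choice of $L$, it follows that $p^2/\Gamma^2\ge m^{(1-\xi)^2-\gamma/2}$.

**Conclusion.** For large $d$ we have $m\ge100$ and $\epsilon\le d^{-\gamma}\le2^{-J}/20$. Lemma A.2 gives

$$K^2P\ge c\,\frac{DH^2}{\epsilon^2}\,m^{2+(1-\xi)^2-\gamma/2}.$$

Substitute $D=m$ or $D=1$, and use $m\ge d/(3L^2)$. For large $d$, the constants are absorbed into the remaining factor $d^{\gamma/2}$. ∎

## D Proof of Theorem 4.3

The algorithm combines Lemma A.4 with known ingredients. It builds a truncated model layer by layer (Qiao et al., 2022), computes an exploration design in that model, and plans without a bonus (as in Qiao and Wang, 2023).

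Let $\tau=C\iota$, $n_*=64H^2\tau$, $K_0=\lfloor K/(2H)\rfloor\ge K/(4H)$ and $K_1=\lfloor K/2\rfloor\ge K/3$. Throughout, sums over $h$ run over $[H-1]$. We work on the intersection of the concentration events used below. For large enough constants, a union bound gives it probability at least $0.9$.

**Stage 1: a truncated model.** For $h=1,\dots,H-1$, suppose that $\hat{\mathcal P}_1,\dots,\hat{\mathcal P}_{h-1}$ have been built, and treat later kernels as zero. For each triple $z$, choose a deterministic Markov pair $\pi^z$ maximizing $\hat\rho_h(z)$. Merge these $Z$ pairs by Lemma A.4, and run the resulting policy $\bar\pi$ for $K_0$ rounds.

*Keep* a step-$h$ transition $(z,x')$ if it is observed at least $n_*$ times in these rounds. Let $\hat{\mathcal P}_h(x'\mid z)$ be its empirical conditional frequency if it is kept, and zero otherwise. Let $\mathcal K_h$ be the set of triples with a kept transition.

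Write $\rho$ for true occupancies. Write $\bar\rho$ for occupancies under the true kernel with all unkept transitions deleted.

Given the number of visits to $z$, the count $X$ of $(z,x')$ is binomial with some mean $\bar X$. Bernstein's inequality gives $|X-\bar X|\le\sqrt{2\bar X\tau}+\tau$. If $X\ge n_*$, this implies $|X/\bar X-1|\le1/(2H)$. Comparing trajectory probabilities factor by factor, every policy satisfies

$$\hat\rho_h\le e\,\bar\rho_h\le e\,\rho_h,\qquad\bar\rho_h\le e\,\hat\rho_h.\tag{D.1}$$

By (A.2), each unkept transition has $K_0P\,\rho_h^{\bar\pi}(z)\,\mathcal P_h(x'\mid z)\le4n_*$. For any Markov pair $\pi$, (D.1) and Lemma A.4 give

$$\bar\rho_h^\pi(z)\le e\,\hat\rho_h^{\pi^z}(z)\le e^2Z\psi(Z)\,\rho_h^{\bar\pi}(z).$$

Summing over the at most $HZ^2$ choices of the first unkept transition yields

$$\Pr\nolimits_\pi(\text{an unkept transition occurs})\le C\,\frac{\psi(Z)Z^3H^4\iota}{KP}.\tag{D.2}$$

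**Stage 2: the design.** Let $R=gK_1\ge2dH\iota$ and $W=P/(g\psi(g))$. Define

$$\Sigma_h(\pi)=\sum_{z\in\mathcal K_h}\hat\rho_h^\pi(z)\phi(z)\phi(z)^\top,\qquad A_h^j=I+W\sum_{i\le j}\Sigma_h(\pi^i).$$

Here $\pi^{j+1}$ is a deterministic Markov pair attaining

$$G_j=\max_\pi\ W\sum_h\operatorname{tr}\big((A_h^j)^{-1}\Sigma_h(\pi)\big).$$

Such a pair exists by dynamic programming in the known model.

The numbers $G_j$ are nonincreasing. For positive semidefinite $B$, we have $\det(I+B)\ge1+\operatorname{tr}B$. So adding $\pi^{j+1}$ increases $\sum_h\log\det A_h^j$ by at least $\log(1+G_j)$. Since $RW\le KP$,

$$R\log(1+G_R)\le dH\log(1+RW)\le dH\iota.$$

Hence $G_R\le2dH\iota/R$.

Split $\pi^1,\dots,\pi^R$ into $K_1$ groups of size $g$. Merge each group by Lemma A.4 and run it for one round. By (D.1), the expected number of visits to $z$ at step $h$ in this stage is at least $(W/e)\sum_i\hat\rho_h^{\pi^i}(z)$. By (A.2), the actual number is at least half of this minus $\tau$.

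Each $z\in\mathcal K_h$ already has $n_*\ge\tau$ visits from Stage 1. Thus the matrix $\Lambda_h=I+\sum\phi(z_h)\phi(z_h)^\top$, formed from all trajectories, satisfies $\Lambda_h\succeq A_h^R/(2e)$. For every Markov pair $\pi$, it follows that

$$\sum_h\sum_{z\in\mathcal K_h}\bar\rho_h^\pi(z)\,\|\phi(z)\|_{\Lambda_h^{-1}}^2\le\frac{2e^2G_R}W\le C\,\frac{\psi(g)\,dH\iota}{KP}.\tag{D.3}$$

**Planning.** Given a reward, set $V_{H+1}=0$. For $h=H,\dots,1$, let

$$\hat w_h=\Lambda_h^{-1}\sum\phi(z_h)V_{h+1}(x_{h+1}),$$

where the sum is over all trajectories. Let $Q_h$ be $\langle\phi,\theta_h+\hat w_h\rangle$ clipped to $[0,H-h+1]$. At each state $x$, return an equilibrium $(\pi_h(x),\nu_h(x))$ of the matrix game $Q_h(x,\cdot,\cdot)$, and let $V_h(x)$ be its value.

For every reward, $V_h$ is determined by the vector $\theta_h+\hat w_h$, whose norm is at most $\sqrt d+HKP$. It is $1$-Lipschitz in this vector with respect to the supremum norm. At scale $\eta=1/(KP)$, the class of such functions therefore has covering number $\mathcal N$ with $\log\mathcal N\le Cd\iota$.

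We use Lemma D.4 of Jin et al. (2020b). For $n$ adapted samples with $\|\phi\|\le1$, and a class of functions bounded by $H$ with $\eta$-covering number $\mathcal N$, it states that with probability $1-\delta$ every $V$ in the class satisfies

$$\Big\|\sum\phi(z_h)\big(V(x_{h+1})-\mathcal P_hV(z_h)\big)\Big\|_{\Lambda_h^{-1}}^2\le4H^2\Big(\frac d2\log(1+n)+\log\frac{\mathcal N}\delta\Big)+8n^2\eta^2.$$

Take $\delta=1/(100H)$. By (2.1), the ridge term contributes a further error of at most $H\sqrt d\,\|\phi(z)\|_{\Lambda_h^{-1}}$. Clipping cannot increase the error. So, for all rewards, the residual $\Delta_h=Q_h-r_h-\mathcal P_hV_{h+1}$ satisfies $\Delta_H=0$ and

$$|\Delta_h(z)|\le\min\big\{H,\ CH\sqrt{d\iota}\,\|\phi(z)\|_{\Lambda_h^{-1}}\big\}.\tag{D.4}$$

Against $\nu_h(x)$, every action of Player 1 has expected $Q_h$ at most $V_h(x)$. Against $\pi_h(x)$, every action of Player 2 has expected $Q_h$ at least $V_h(x)$. Telescoping these inequalities along the two best responses gives

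$$\mathrm{SubOpt}(\pi,\nu;r)\le2\max_{\text{Markov pairs}}\mathbb E\sum_h|\Delta_h(z_h)|.$$

Trajectories with an unkept transition contribute at most $H^2$ times the bound in (D.2). On all other trajectories, $z_h\in\mathcal K_h$ for every $h<H$. By (D.4), Cauchy–Schwarz and (D.3), they contribute at most

$$CH\sqrt{d\iota}\cdot\sqrt H\cdot\sqrt{\frac{\psi(g)\,dH\iota}{KP}}=C\sqrt{\frac{\psi(g)\,d^2H^4\iota^2}{KP}}.$$

Adding the two contributions proves the theorem. ∎
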